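\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Xe}{\mathbf{X}_\mathrm{e}}
\newcommand{\wsup}{w_\mathrm{sup}}
\newcommand{\wor}{w_\mathrm{oracle}}
\newcommand{\wsemi}{w_\mathrm{semi}}
\newcommand{\wpil}{w_\mathrm{pilot}}
\newcommand{\one}{\mathbf{1}}

\title{Rate-Optimal Projected Estimators for\\ Safe Semi-supervised Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semi-supervised classifier should be no worse than its supervised counterpart, and it should also come close to the classifier that all labels would have produced. For the quadratic loss, Krijthe and Loog obtained the first property by projecting the supervised solution onto a constraint set. We show that their estimator can fail to have the second, and construct one that has both. It obeys the same non-degradation guarantee for every labeling. With $n$ labels and $d$ features, its expected loss exceeds that of any other estimator with this guarantee by at most $d/(4n)$. When the fully labeled solution makes bounded predictions, the expected excess loss over that solution is at most of order $(d/n)^{1/3}$. If degradation is tolerated with probability $\delta$, the rate becomes $(d/n)^{1/3}\min\{1,(d+\log(1/\delta))/n\}^{2/3}$. A matching lower bound shows that these rates are optimal up to an absolute constant, for all $d$, $n$ and $\delta$, as soon as there are $n$ unlabeled objects.
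\end{abstract}

\section{Introduction}

Our subject is the linear least squares classifier when only part of the training set is labeled. There are $N$ objects with feature vectors in $\mathbb{R}^d$ and labels in $\{0,1\}$. The learner sees all feature vectors and $n$ of the labels. Let $L(w)$ be the quadratic loss of a weight vector $w$ on all $N$ objects, computed with their true labels. The supervised solution $\wsup$ is fitted to the $n$ labeled objects, whereas the oracle solution $\wor$ minimizes $L$.

\citet[Theorem 1]{KL16} proved that a projection $\wsemi$ of the supervised solution satisfies
\begin{equation}\label{eq:KL}
L(\wsemi)\le L(\wsup),
\end{equation}
whatever the missing labels are. This inequality does not say how much of the gap between $\wsup$ and $\wor$ is closed, and $\wsup$ satisfies it too. We ask how close to the oracle an estimator can get while respecting it.

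Call an estimator $\delta$-safe if, on every dataset, its loss exceeds $L(\wsup)$ with probability at most $\delta$ over the choice of the labeled objects. Thus \eqref{eq:KL} says that $\wsemi$ is $0$-safe. Put
\begin{equation}\label{eq:kappa}
\kappa=\min\Big\{1,\frac{d+\log(1/\delta)}{n}\Big\},
\end{equation}
with $\kappa=1$ for $\delta=0$. Let $d\le n\le N/2$, and consider the datasets on which the oracle's predictions are at most $B\in[1,\infty]$ in absolute value. We prove that the smallest worst-case expected excess loss per object that a $\delta$-safe estimator can have on these datasets is, up to absolute constants,
\begin{equation}\label{eq:rate}
\kappa^{2/3}\,\min\Big\{\kappa,\frac{B^2d}{n}\Big\}^{1/3}.
\end{equation}
Theorem~\ref{th:main} gives an estimator that attains this rate without knowing $B$, and Theorem~\ref{th:lower} gives the lower bound. For $\delta=0$ and $B=1$ we therefore keep \eqref{eq:KL} in full and add convergence to the oracle at the optimal rate $(d/n)^{1/3}$. On the same class, the worst-case excess loss of $\wsemi$ does not tend to zero (Proposition~\ref{prop:fail}).

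Section~\ref{sec:prior} reviews earlier results and Section~\ref{sec:method} defines the estimator. The upper and lower bounds are proved in Section~\ref{sec:theory}. Section~\ref{sec:relation} analyzes two existing estimators in the same terms, after which we discuss the limits of the results.

\section{Prior Work and Assumptions}\label{sec:prior}

Guarantees of the form \eqref{eq:KL} have been obtained in several settings. \citet{Loog16} proved one for likelihood-based classifiers, and \citet{Kouw17} carried the approach over to domain adaptation. \citet{Li17} used a projection for regression, assuming that the true labels lie in the convex hull of given predictions. \citet{KL18} showed that safe improvement is impossible for decreasing convex margin-based losses, and gave sufficient conditions for strict improvement under other losses. These results establish non-degradation or strict improvement. As far as we know, no rate of convergence to the oracle, uniform over the features, was available for an estimator satisfying \eqref{eq:KL}, and neither was a lower bound for such estimators.

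Accuracy without the safety requirement is better understood. One can replace the second moment matrix of the labeled objects by a known one \citep{Shaffer91}. The resulting estimator has excess risk of order $d/n$ with no condition on the features \citep{Tsybakov03,MVZ21}. It can be worse than $\wsup$, and we use it only as a pilot. Other modifications improve on least squares asymptotically, for a fixed distribution \citep{CC18,Azriel16}. It is also known that rare objects of high leverage make supervised linear estimators fail \citep{Shamir15,VZ20}. Our negative results use objects of this kind.

Switching from a default estimate to an alternative only when a confidence bound certifies a smaller loss is the idea behind the c-value of \citet{Trippe21}. \citet{BF15} restrict the possible labelings of unlabeled objects by bounds estimated from labeled ones. We use both ideas. To obtain \eqref{eq:rate} we need a confidence bound whose width depends on the direction. We derive it from the convex distance inequality of \citet{Talagrand95}; related self-normalized bounds for empirical processes are given by \citet{Panchenko03}.

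Our only sampling assumption is that the labeled objects are chosen at random. A \emph{dataset} is a fixed collection of $N$ pairs $(x,y)\in\mathbb{R}^d\times\{0,1\}$ whose feature vectors span $\mathbb{R}^d$. It is put in uniformly random order, and the first $n$ labels are revealed, where $1\le d\le n<N$. Independent and identically distributed data are covered by conditioning on the unordered sample. We assume no relation between features and labels. An \emph{estimator} is a possibly randomized function of the observed data with values in $\mathbb{R}^d$.

\section{Projection Method}\label{sec:method}

Krijthe and Loog start from the supervised solution and project it onto the set of possible oracles. We start from an accurate estimate of the oracle and project it onto the set of solutions that cannot be worse than the supervised one. If a test shows that the accurate estimate is itself safe, the projection is skipped.

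\subsection{Supervised Solution and Metric}

We identify $w\in\mathbb{R}^d$ with the function $w(x)=w^\top x$. Write $P$ for the average over all $N$ objects with their true labels, and $P_n$ for the average over the labeled objects. Let $\Xe$ be the $N\times d$ feature matrix and $\Sigma=\Xe^\top\Xe/N$. Define
\[
\langle v,w\rangle=P[vw]=v^\top\Sigma w,\qquad \|v\|^2=P[v^2],\qquad \|v\|_n^2=P_n[v^2].
\]
None of these involves the missing labels. The Euclidean norm is written $|\cdot|$.

The supervised solution $\wsup$ minimizes $P_n[(w-y)^2]$. If there are several minimizers, we take the one of smallest Euclidean norm. The oracle minimizes $L(w)=N\,P[(w-y)^2]$, so $\langle\wor,v\rangle=P[yv]$ for all $v$. The excess loss per object is
\[
\Ex(w)=\frac{L(w)-L(\wor)}{N}=\|w-\wor\|^2 .
\]
An estimator $\hat w$ is \emph{$\delta$-safe} if $\Pr(L(\hat w)>L(\wsup))\le\delta$ on every dataset with the given $N$ and $d$.

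Let $\xi=y-\wor(x)$ be the residual of the oracle. Our upper bound depends on the dataset only through the leverage-weighted residual
\[
\sigma^2=P\big[\xi^2\,x^\top\Sigma^{-1}x\big].
\]
Since $P[x^\top\Sigma^{-1}x]=d$, we have $\sigma^2\le(1+B)^2d$ if $|\wor(x)|\le B$ on all objects.

\subsection{Constraint Set}

A \emph{completion} is a vector $y'\in[0,1]^N$ that agrees with the observed labels. Our constraint set is
\[
S=\big\{w:\ P[(w-y')^2]\le P[(\wsup-y')^2]\ \text{for every completion } y'\big\}.
\]
It is closed and convex, it contains $\wsup$, and it can be computed from the observed data. The difference between the two losses is affine in $y'$, so binary completions define the same set. Every binary completion gives a dataset that produces the observed data with positive probability. Hence an estimator is $0$-safe exactly when it lies in $S$ almost surely. In particular, $\wsemi\in S$.

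\subsection{Pilot Estimate and Safety Test}

The pilot is a centered version of the known second moment estimator from Section~\ref{sec:prior}:
\[
\wpil=\Sigma^{-1}\Big(\tfrac12P[x]+P_n\big[(y-\tfrac12)x\big]\Big).
\]
To compare it with $\wsup$ we need an upper confidence bound for $P[yv]$. For $\delta\in[0,1)$ let
\[
b=\min\Big\{1,\,4\sqrt{\log(2/\delta)/n}\Big\},\qquad \varepsilon=3\sqrt{d/n},
\]
with $b=1$ for $\delta=0$. With $x_1,\dots,x_n$ the labeled feature vectors and $t_+=\max\{t,0\}$, define
\begin{align*}
K(v)&=\max\Big\{\frac1n\sum_{i=1}^n\pi_i|v(x_i)|:\ \pi\in[0,1]^n,\ \frac1n\sum_{i=1}^n\pi_i^2\le b^2\Big\},\\
U(v)&=P_n[yv]+(P-P_n)[v_+]+K(v)+\varepsilon\|v\|.
\end{align*}
The function $K$ is a seminorm, and $K(v)\le b\|v\|_n$ by the Cauchy--Schwarz inequality. It is the only term of $U$ that depends on $\delta$. High confidence therefore costs little in directions that are small on the labeled objects.

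Put $u=\wsup-\wpil$. We \emph{accept} the pilot if
\begin{equation}\label{eq:test}
\|u\|^2\ge 2\big(U(u)-\langle u,\wpil\rangle\big),
\end{equation}
and define
\begin{equation}\label{eq:estimator}
w_\delta=\begin{cases}\wpil&\text{if the pilot is accepted,}\\[2pt]
\argmin_{w\in S}\|w-\wpil\|&\text{otherwise.}\end{cases}
\end{equation}

\subsection{Optimization}

Maximizing over each missing label separately shows that $w\in S$ if and only if
\[
\|w\|^2-\|\wsup\|^2+\frac2N\sum_{i\le n}y_i\,(\wsup-w)(x_i)+\frac2N\sum_{i>n}\big((\wsup-w)(x_i)\big)_+\le0 .
\]
The projection is thus a problem in $d$ variables with a convex quadratic objective and one convex constraint. The test needs a single evaluation of $K$, which maximizes a linear function over the intersection of a box and a ball. There is no parameter besides $\delta$.

\section{Theoretical Analysis}\label{sec:theory}

We first prove the guarantee for $w_\delta$ and then show that its rate cannot be improved. Extensions to other baselines and to unseen objects follow. The letters $c$ and $C$ denote positive absolute constants whose values may change.

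\subsection{Robustness and Improvement Guarantee}

\begin{theorem}\label{th:main}
For every dataset and every $\delta\in[0,1)$, the estimator \eqref{eq:estimator} has the following properties, with $\kappa$ as in \eqref{eq:kappa}.
\begin{enumerate}
\item[(a)] $L(w_\delta)\le L(\wsup)$ with probability at least $1-\delta$. For $\delta=0$ this holds for every choice of the labeled objects.
\item[(b)] $\displaystyle \E\,\Ex(w_\delta)\le\E\min_{w\in S}\Ex(w)+\frac{d}{4n}$.
\item[(c)] $\displaystyle \E\,\Ex(w_\delta)\le C\,\kappa^{2/3}\min\Big\{\kappa,\frac{d+\sigma^2}{n}\Big\}^{1/3}$.
\end{enumerate}
\end{theorem}

For $\delta=0$, part (a) is the guarantee \eqref{eq:KL}. Part (b) says that on no dataset can a $0$-safe estimator beat $w_\delta$ by more than $d/(4n)$ on average. This includes $\wsemi$, and even the element of $S$ that one would choose after seeing all labels. Part (c) gives the rate \eqref{eq:rate}, because $d+\sigma^2\le5B^2d$ for $B\ge1$.

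The proof uses three published results.
\begin{itemize}
\item \emph{Comparison of sampling schemes} (\citealp[Theorem 4]{Hoeffding63}; for vectors, \citealp{GN10}). A continuous convex function of the sum of $n$ vectors drawn from a finite population has no larger expectation without replacement than with replacement.
\item \emph{Contraction} \citep[Theorem 11.6]{BLM13}. Let $\epsilon_i$ be independent random signs, let $\varphi_i$ be $1$-Lipschitz with $\varphi_i(0)=0$, and let $T\subset\mathbb{R}^n$ be bounded with $0\in T$. For $\Psi$ convex and nondecreasing on $[0,\infty)$,
$\E\Psi(\sup_{t\in T}\sum_i\epsilon_i\varphi_i(t_i))\le\E\Psi(\sup_{t\in T}\sum_i\epsilon_it_i)$.
\item \emph{Convex distance} \citep[Theorem 5.1]{Talagrand95}. Let $\mathcal{A}$ be a nonempty set of permutations of $N$ objects. For a permutation $\omega$, consider the vectors $z\in\{0,1\}^N$ for which some $\omega'\in\mathcal{A}$ agrees with $\omega$ at all positions $i$ with $z_i=0$. Let $f(\mathcal{A},\omega)$ be the smallest squared Euclidean norm in their convex hull. For uniformly random $\omega$, $\E\exp(f(\mathcal{A},\omega)/16)\le1/\Pr(\mathcal{A})$.
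\end{itemize}

We need three lemmas, the first of which is standard.

\begin{lemma}\label{lem:process}
Let $\varphi(t,y)$ be $1$-Lipschitz in $t$ with $\varphi(0,y)=0$, and put
$\Gamma_\varphi=\sup_{\|v\|\le1}(P_n-P)[\varphi(v(x),y)]$. Then $\Gamma_\varphi\ge0$ and $\E\Gamma_\varphi^2\le4d/n$.
\end{lemma}

\begin{proof}
Taking $v=0$ gives $\Gamma_\varphi\ge0$. So $\Gamma_\varphi^2$ is a convex function of the vector that counts how often each object is drawn, and we may sample with replacement. Symmetrization, followed by contraction with $\Psi(t)=t^2$, gives
\[
\E\Gamma_\varphi^2\le4\,\E\Big(\sup_{\|v\|\le1}\frac1n\sum_{i=1}^n\epsilon_i\varphi(v(x_i),y_i)\Big)^2
\le4\,\E\Big|\frac1n\sum_{i=1}^n\epsilon_i\Sigma^{-1/2}x_i\Big|^2=\frac{4d}{n}.\qedhere
\]
\end{proof}

The lemma applies to $g(t,y)=t_+-yt$ and to $-g$. Write $g_v=g(v(x),y)$. Then $0\le g_v\le|v(x)|$, the map $v\mapsto g_v$ is positively homogeneous, and
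\begin{equation}\label{eq:width}
U(v)-P[yv]=(P-P_n)[g_v]+K(v)+\varepsilon\|v\|.
\end{equation}

\begin{lemma}\label{lem:confidence}
With probability at least $1-\delta$, we have $P[yv]\le U(v)$ for all $v\in\mathbb{R}^d$ simultaneously. If $b=1$, this holds for every ordering.
\end{lemma}

\begin{proof}
By \eqref{eq:width} we must show $P_n[g_v]\le P[g_v]+\varepsilon\|v\|+K(v)$. If $b=1$, then $K(v)=P_n|v(x)|\ge P_n[g_v]$, and the other terms are nonnegative.

Let $b<1$, and let $\mathcal{A}$ be the set of orderings with $\Gamma_g\le\varepsilon$. Lemma~\ref{lem:process} and Markov's inequality give $\Pr(\mathcal{A})\ge5/9$. By the convex distance inequality and Markov's inequality, with probability at least $1-\delta$ the actual ordering $\omega$ satisfies $f(\mathcal{A},\omega)\le16\log(2/\delta)=nb^2$. Fix such an $\omega$, and let $\pi\in[0,1]^N$ be the point of the convex hull that attains $f(\mathcal{A},\omega)$.

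Take one of the vectors $z$ that generate the hull, with its permutation $\omega'\in\mathcal{A}$. Since $g_v\ge0$, for every $v$,
\[
\frac1n\sum_{i\le n}(1-z_i)\,g_v(\omega(i))\le\frac1n\sum_{i\le n}g_v(\omega'(i))\le P[g_v]+\varepsilon\|v\|.
\]
The left side is affine in $z$, so the bound also holds with $\pi$ in place of $z$. Moreover $\frac1n\sum_{i\le n}\pi_i\,g_v(\omega(i))\le K(v)$, because $g_v\le|v(x)|$ and $\sum_i\pi_i^2\le nb^2$. Adding the two inequalities proves the claim.
\end{proof}

\begin{lemma}\label{lem:K}
The random variable $\Lambda=\sup_{\|v\|\le1}K(v)$ satisfies $\E\Lambda^2\le36\kappa$.
\end{lemma}

\begin{proof}
The function $\psi(t)=\max_{0\le\pi\le1}\{\pi|t|-\pi^2/(2b)\}$ is $1$-Lipschitz, and $0\le\psi(t)\le bt^2/2$. For $\|v\|\le1$ it follows that
\[
K(v)\le P_n[\psi(v)]+b/2\le\Gamma_\psi+P[\psi(v)]+b/2\le\Gamma_\psi+b .
\]
Now use Lemma~\ref{lem:process} together with $d/n\le\kappa$ and $b\le4\sqrt\kappa$.
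\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\Delta=\wpil-\wor$ and $h=\wsup-\wor$, so that $h=u+\Delta$. Also let
\[
Z=\sup_{\|v\|\le1}P_n[\xi v]=\big|P_n[\xi\,\Sigma^{-1/2}x]\big|.
\]
We have $\Sigma^{1/2}\Delta=(P_n-P)[(y-\frac12)\Sigma^{-1/2}x]$ and $P[\xi x]=0$. The variance bound for a sample mean therefore gives
\begin{equation}\label{eq:moments}
\E\|\Delta\|^2\le\frac{d}{4n},\qquad \E Z^2\le\frac{\sigma^2}{n}.
\end{equation}

\emph{Part (a).} If the pilot is rejected, then $w_\delta\in S$ and there is nothing to prove. If it is accepted and the event of Lemma~\ref{lem:confidence} holds, then
\[
\Ex(\wsup)-\Ex(\wpil)=\|u\|^2+2\langle u,\wpil\rangle-2P[yu]\ge\|u\|^2+2\langle u,\wpil\rangle-2U(u)\ge0 .
\]

\emph{Part (b).} By \eqref{eq:moments} it suffices to show $\Ex(w_\delta)\le\Ex(w)+\|\Delta\|^2$ for all $w\in S$. On acceptance, $\Ex(w_\delta)=\|\Delta\|^2$. On rejection, put $v=w_\delta-w$. Since $w_\delta$ is the projection of $\wpil$ onto the convex set $S$, we have $\langle w_\delta-\wpil,v\rangle\le0$. Hence
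\[
\Ex(w_\delta)-\Ex(w)=2\langle w_\delta-\wor,v\rangle-\|v\|^2\le2\langle\Delta,v\rangle-\|v\|^2\le\|\Delta\|^2 .
\]

\emph{Part (c).} We show that the pilot is rejected only when $\wsup$ is already close to the oracle. Let $A=\Gamma_{-g}+\varepsilon+\|\Delta\|$. By Lemma~\ref{lem:process} and \eqref{eq:moments}, $\E A^2\le36d/n$. On acceptance, $\Ex(w_\delta)\le A^2$. On rejection, $\Ex(w_\delta)\le\|h\|^2$, and the failure of \eqref{eq:test} together with \eqref{eq:width} gives
\begin{equation}\label{eq:reject}
\|u\|^2<2\big(U(u)-P[yu]-\langle u,\Delta\rangle\big)\le2A\|u\|+2K(u).
\end{equation}
We bound $K(u)$ in two ways.

First, $K(u)\le\Lambda\|u\|$. Then \eqref{eq:reject} yields $\|h\|\le\|u\|+\|\Delta\|\le3A+2\Lambda$. Whether or not the pilot is accepted, $\Ex(w_\delta)\le(3A+2\Lambda)^2$, and Lemma~\ref{lem:K} gives
\begin{equation}\label{eq:first}
\E\,\Ex(w_\delta)\le C\kappa .
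\end{equation}

Second, the normal equations for $\wsup$ imply $P_n[(\xi-h)h]=0$, so $\|h\|_n^2=P_n[\xi h]\le Z\|h\|$. Consequently
\[
K(u)\le K(h)+K(\Delta)\le b\sqrt{Z\|h\|}+\Lambda A .
\]
Since $2A\|u\|\le\|u\|^2/2+2A^2$, inequality \eqref{eq:reject} implies $\|u\|^2\le4A^2+4K(u)$. Thus
\[
\|h\|^2\le2\|u\|^2+2A^2\le10A^2+8\Lambda A+8b\sqrt{Z\|h\|}.
\]
If the last term is at most $\|h\|^2/2$, it can be absorbed on the left. Otherwise $\|h\|^{3/2}\le16b\sqrt Z$. In all cases, including acceptance,
\[
\Ex(w_\delta)\le20A^2+16\Lambda A+(16b)^{4/3}Z^{2/3}.
\]
Take expectations, using the Cauchy--Schwarz inequality for the second term and Jensen's inequality for the third. As $d/n\le\kappa$ and $b\le4\sqrt\kappa$,
\[
\E\,\Ex(w_\delta)\le C\Big(\frac dn+\sqrt{\frac{\kappa d}{n}}+\kappa^{2/3}\Big(\frac{\sigma^2}{n}\Big)^{1/3}\Big)\le 3C\,\kappa^{2/3}\Big(\frac{d+\sigma^2}{n}\Big)^{1/3}.
\]
Together with \eqref{eq:first} this proves (c).
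\end{proof}

\subsection{Optimality}

\begin{theorem}\label{th:lower}
Let $1\le d\le n\le N/2$, $\delta\in[0,1)$ and $B\in[1,\infty]$. For every $\delta$-safe estimator $\hat w$ there is a dataset with $|\wor(x)|\le B$ on all objects such that
\[
\E\,\Ex(\hat w)\ge c\,\kappa^{2/3}\min\Big\{\kappa,\frac{B^2d}{n}\Big\}^{1/3}.
\]
\end{theorem}

The idea is to hide objects of high leverage among the unlabeled data, so that $\wsup$ is far from the oracle. We then exhibit a second labeling, which cannot be ruled out at level $\delta$, under which moving to the oracle would be harmful.

\begin{proof}
Let $C_0$ be a large absolute constant, fixed below. Write $\mathbf{e}_1,\dots,\mathbf{e}_d$ for the standard basis and $\one$ for the vector of ones.

\medskip\noindent\textbf{The case $\kappa\le C_0d/n$.}
Here a lower bound of order $d/n$ suffices. The usual Bayesian argument gives it for all estimators. Take $d$ groups of $G=\lfloor N/d\rfloor\ge N/(2d)$ objects, where group $j$ has feature vector $\mathbf{e}_j$. Any remaining objects have $x=0$ and $y=0$. Draw $\eta_1,\dots,\eta_d$ independently and uniformly from $[0,1]$, and give group $j$ independent Bernoulli$(\eta_j)$ labels. The $j$th coordinate of $\wor$ is the mean label of group $j$, so the oracle's predictions lie in $[0,1]$. Also $\Ex(w)=(G/N)|w-\wor|^2$.

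Given that $m_j$ objects of group $j$ are labeled, the expected posterior variance of $\eta_j$ is $1/(6(m_j+2))$. That of the mean label is at least $(G-m_j)^2/G^2$ times as large. The function $m\mapsto(G-m)^2/(m+2)$ is convex, and $\E m_j=Gn/N\le\min\{G/2,n/d\}$. Averaged over the datasets, therefore,
\[
\E\,\Ex(\hat w)\ge\frac1{GN}\sum_{j=1}^d\E\frac{(G-m_j)^2}{6(m_j+2)}\ge\frac{d}{GN}\cdot\frac{G^2/4}{18\,n/d}\ge\frac{d}{144\,n}.
\]
Some dataset attains at least this average.

\medskip\noindent\textbf{The case $\kappa>C_0d/n$.}
Now $n>C_0d$ and $\log(1/\delta)\ge n\kappa-d\ge n\kappa/2$. Put
\[
\gamma=\frac1{200}\min\Big\{1,\frac{B^2d}{n\kappa}\Big\}^{1/3}.
\]
We must prove a lower bound of order $\gamma\kappa$.

\emph{Step 1: the dataset.} Choose an even integer $G\in[N/(8d),N/(4d)]$, and let $R=\lfloor N/(2n)\rfloor\ge N/(4n)$. Note that $1/G\le4d/n$. Let $\mu$ be the largest multiple of $1/G$ not exceeding $\gamma\sqrt\kappa/40$. Since $B\ge1$,
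\[
200^2\gamma^2\kappa\ge(d/n)^{2/3}\kappa^{1/3}\ge C_0^{1/3}\,d/n .
\]
We can therefore fix $C_0\ge400$ so large that $\gamma\sqrt\kappa/40\ge200\sqrt{d/n}$. Then
\begin{equation}\label{eq:mu}
\frac{\gamma\sqrt\kappa}{80}\le\mu\le\frac{\gamma\sqrt\kappa}{40},\qquad \frac dn\le10^{-4}\mu^2 .
\end{equation}
Define $\rho>1$ by $2G+R\rho^2=2G/\gamma$. The dataset $\mathcal{D}$ has $d$ blocks. Block $j$ consists of
\begin{itemize}
\item for each sign $s=\pm1$, a group of $G$ \emph{ordinary} objects with $x=s\,\mathbf{e}_j$, of which exactly $G(\frac12+s\mu)$ have label $1$;
\item $R$ \emph{rare} objects with $x=\rho\,\mathbf{e}_j$ and label $0$.
\end{itemize}
This uses $d(2G+R)\le N$ objects. The others have $x=0$ and $y=0$. We find
\[
\Xe^\top\Xe=\frac{2G}{\gamma}I,\qquad \wor=\gamma\mu\one .
\]
The oracle's largest prediction in absolute value is $\rho\gamma\mu$. As required,
\[
(\rho\gamma\mu)^2\le\frac{2G}{R}\,\gamma\mu^2\le\frac{2n}{d}\cdot\frac{\gamma^3\kappa}{1600}\le B^2 .
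\]

\emph{Step 2: the supervised solution.} Let $m_j$ and $k_j$ be the numbers of labeled ordinary and rare objects in block $j$. Let $T_j$ be the sum of $sy$ over the labeled ordinary ones. The $j$th coordinate of $\wsup$ is $T_j/(m_j+\rho^2k_j)$, with $0/0=0$. Given $k_j$ and $m_j\ge1$, the average $T_j/m_j$ has mean $\mu$ and variance at most $1/m_j$. Hence
\[
\E\big[(w_{\mathrm{sup},j}-\mu)^2\mid m_j,k_j\big]\le\mu^2\,1\{k_j>0\}+\frac{2}{m_j+1},
\]
and this is also true for $m_j=0$. We have $\Pr(k_j>0)\le nR/N\le1/2$. From $\binom{2G}{m}/(m+1)=\binom{2G+1}{m+1}/(2G+1)$ and Vandermonde's identity,
\[
\E\frac1{m_j+1}\le\frac{N+1}{(2G+1)(n+1)}\le\frac{4d}{n}.
\]
Write $D=\mu\sqrt d$. By \eqref{eq:mu}, $\E|\wsup-\mu\one|^2\le0.501D^2$. Markov's inequality shows that the event
\[
F=\{|\wsup-\mu\one|\le0.8D\}
\]
has probability at least $0.2$.

\emph{Step 3: a competing labeling.} Let $\nu=\mu N/(\gamma(N-n))$, so that $\mu\le\nu\le\sqrt\kappa/20$. We define two laws for the ordered features and all $N$ labels. Both use the features of $\mathcal{D}$ in random order.
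\begin{itemize}
\item Under $Q_1$, the ordinary objects have independent Bernoulli$(\frac12+s\nu)$ labels, and all other labels are $0$.
\item Under $Q$, the observed data come from $\mathcal{D}$, and the hidden labels are drawn afresh as under $Q_1$.
\end{itemize}
Under $Q$, the pair $(\hat w,\wsup)$ has the same law as on $\mathcal{D}$. Let $\theta$ be the least squares fit to all $N$ labels, and let
\[
V=\{|\hat w-\theta|>|\wsup-\theta|\}.
\]
Since $\Xe^\top\Xe$ is a multiple of the identity, $V$ is the event that $\hat w$ has a larger loss than $\wsup$ on these labels. The law $Q_1$ is a mixture of randomly ordered datasets, so safety gives $Q_1(V)\le\delta$.

We next locate $\theta$ under $Q$. The signs in a block sum to zero, so $\theta_j$ is $\gamma/(2G)$ times the sum of $s(y-\frac12)$ over the ordinary objects of block $j$. The choice of $\nu$ gives $\gamma\nu(2G-\E m_j)/(2G)=\mu$. Hence, with sums over these objects,
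\[
\theta_j-\mu=\frac{\gamma}{2G}\Big(\sum_{\text{labeled}}s(y-\tfrac12)+\sum_{\text{unlabeled}}\big(s(y-\tfrac12)-\nu\big)+\nu(\E m_j-m_j)\Big).
\]
Given $m_j$, the first sum has mean $m_j\mu$ and variance at most $m_j$, so its root mean square is at most $2G\mu+\sqrt{2G}$. Given the observed data, the second sum has independent centered terms, so its root mean square is at most $\sqrt{2G}$. The same bound holds for the third term, as $\operatorname{Var}m_j\le2G$. By \eqref{eq:mu}, the root mean square of $\theta_j-\mu$ is at most $\gamma(\mu+3/\sqrt{2G})\le2\gamma\mu\le\mu/100$. Thus
\begin{equation}\label{eq:theta}
Q\big(|\theta-\mu\one|\ge0.05D\big)\le0.04 .
\end{equation}

\emph{Step 4: change of measure.} The feature sequence has the same law under $Q$ and $Q_1$. So do the hidden labels and any randomization of $\hat w$, given the observed data. Only the $n$ observed labels contribute to $\mathrm{KL}(Q\|Q_1)$.

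Condition on the feature sequence, and suppose position $i\le n$ holds an ordinary object with sign $s$. Let $J_i$ be the number of objects of its group at positions $i,\dots,N$, and let $a_i$ be the fraction of them with label $1$ in $\mathcal{D}$. Given the earlier labels, the $i$th label is Bernoulli$(a_i)$ under $Q$ and Bernoulli$(\frac12+s\nu)$ under $Q_1$. The divergence between these is at most
\[
\frac{(a_i-\frac12-s\nu)^2}{\frac14-\nu^2}\le5\,(a_i-\tfrac12-s\nu)^2 .
\]
Given the features, the $J_i$ objects form a uniformly random subset of their group. So $a_i$ has mean $\frac12+s\mu$ and variance at most $1/(4J_i)$, and the expected divergence is at most $5\nu^2+5/(4J_i)$.

Now average over the features. Given the first $i-1$ of them, a group with $J\ge1$ remaining objects supplies position $i$ with probability $J/(N-i+1)$. There are $2d$ ordinary groups, so $\E[1\{i\text{ is ordinary}\}/J_i]\le2d/(N-i+1)\le2d/n$. The chain rule yields
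\[
\mathrm{KL}(Q\|Q_1)\le5n\nu^2+3d\le n\kappa/80+3d .
\]
If $Q_1(V)=0$, finiteness of the divergence gives $Q(V)=0$. Otherwise, data processing gives $Q(V)\log(1/Q_1(V))\le\mathrm{KL}(Q\|Q_1)+\log2$. In both cases
\begin{equation}\label{eq:QV}
Q(V)\le\frac{n\kappa/80+4d}{n\kappa/2}\le\frac1{40}+\frac8{C_0}\le0.06 .
\end{equation}

\emph{Step 5: conclusion.} Let $H=\{|\hat w-\gamma\mu\one|\le0.05D\}$. On $H$ we have $|\hat w-\mu\one|\ge0.9D$. If $F$ holds too and $|\theta-\mu\one|<0.05D$, then
\[
|\hat w-\theta|>0.85D>|\wsup-\theta|,
\]
so $V$ occurs. By \eqref{eq:theta} and \eqref{eq:QV}, $Q(F\cap H)\le0.1$. As $Q(F)\ge0.2$, the event $H$ fails with probability at least $0.1$ on the dataset $\mathcal{D}$. Using $2Gd/N\ge1/4$ and \eqref{eq:mu}, we conclude that
\[
\E\,\Ex(\hat w)\ge0.1\cdot\frac{2G}{\gamma N}\,(0.05D)^2\ge\frac{\mu^2}{16000\,\gamma}\ge c\,\gamma\kappa.\qedhere
\]
\end{proof}

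\subsection{Regularization and Unseen Objects}

The normal equations enter the proof of Theorem~\ref{th:main} only after \eqref{eq:first}. Parts (a) and (b) and the bound \eqref{eq:first} therefore remain true if $\wsup$ is replaced throughout by any other estimator, such as a regularized one. Taking $\wsemi$ as the baseline gives an estimator that is at least as good as $\wsemi$ with probability $1-\delta$, and has expected excess loss at most $C\kappa$ on every dataset.

Theorem~\ref{th:main} also holds for the expected loss on unseen objects, if the labeled objects are independent draws from a distribution whose feature marginal is known and has a finite, positive definite second moment matrix. Read $P$ as the population expectation, and a completion as any measurable function of $x$ with values in $[0,1]$. The comparison of sampling schemes is then unnecessary. In Lemma~\ref{lem:confidence} one uses the convex distance inequality for product measures, which has $4$ in place of $16$ \citep[Theorem 4.1.1]{Talagrand95}. The rest of the proof is unchanged.

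With finitely many unlabeled objects, a new object can be classified by counting it among them. Suppose all $N$ objects are independent and identically distributed, with finite second moments and with $\Xe^\top\Xe$ almost surely invertible. Since $\wsup$ minimizes the loss on the labeled objects, part (a) implies that $w_0$ is no worse than $\wsup$ on the unlabeled objects alone. These are exchangeable, and $w_0$ treats them symmetrically. Conditionally on the labeled sample, the expected loss of $w_0$ on the new object is therefore at most that of $\wsup$. Unconditionally it is at most
\[
\frac{\E L(w_0)}{N-n}\le\frac{N}{N-n}\Big(\min_w\E(w^\top x-y)^2+\E\,\Ex(w_0)\Big).
\]
The weights now depend on the new object, so this prediction rule need not be linear.

\section{Relation to Other Methods}\label{sec:relation}

The estimators of Krijthe and Loog use the convex set $\Theta$ of least squares fits to all completions. The fit $w'$ to a completion $y'$ is characterized by $\langle w',v\rangle=P[y'v]$ for all $v$. Their projected estimator is $\wsemi=\argmin_{w\in\Theta}\|w-\wsup\|$. The next result shows that parts (b) and (c) of Theorem~\ref{th:main} both fail for it, so a change of estimator was needed.

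\begin{proposition}\label{prop:fail}
For all large $n$ there is a dataset with one feature and an intercept, $N=5n^2+1$, and $|\wor(x)|\le1$ on all objects, such that
\[
\E\,\Ex(\wsemi)\ge\frac1{25}-o(1),\qquad\text{whereas}\qquad\E\,\Ex(w_0)\le Cn^{-1/3}.
\]
\end{proposition}

\begin{proof}
Let $x=(1,t)$. Take $3n^2$ objects with $t=0$, of which $2n^2$ have label $1$. Add $2n^2$ objects with $t=1$ and one outlier with $t=M$, all with label $0$. As $M\to\infty$, the column space of $\Xe$ converges to the span of the constant vector and the indicator of the outlier. In the limit, the fit to a labeling reproduces the outlier's label, and on the other objects it predicts their mean label. Fix $M\ge3$ so large that, for all labelings in $[0,1]^N$, all fitted values are within $1/n$ of this limit. The oracle then predicts $O(1/n)$ on the outlier and $2/5+O(1/n)$ elsewhere. Theorem~\ref{th:main}(c) gives the bound for $w_0$.

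With probability tending to one, the outlier is unlabeled, both other values of $t$ occur among the labeled objects, and the labeled objects with $t=0$ have mean label $m\ge0.65$. On this event $\wsup(x)=m(1-t)$. Let $y'$ be the completion that assigns $1$ to the unlabeled objects with $t=0$ and $0$ to the other unlabeled objects. Its fit $w'$ predicts $O(1/n)$ on the outlier and $3/5+O(1/n)$ elsewhere. For large $n$, therefore, $\wsup-w'$ is positive where $t=0$ and negative on all other objects. For any completion $y''$ with fit $w''$,
\[
\langle\wsup-w',w''-w'\rangle=P[(\wsup-w')(y''-y')]\le0 .
\]
This identifies $w'$ as the projection $\wsemi$, and $\Ex(w')=1/25+O(1/n)$.
\end{proof}

The implicitly constrained least squares classifier $w_\mathrm{ICLS}$ minimizes $P_n[(w-y)^2]$ over $\Theta$. \citet{KL17} proved non-degradation for one feature, no intercept and a known feature distribution, and \citet{KL16} asked what other robustness properties it has. Our argument gives it the cube root rate in every dimension, although we make no safety claim for it.

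\begin{proposition}\label{prop:icls}
On every dataset, $\E\,\Ex(w_\mathrm{ICLS})\le16d/n+(16\sigma^2/n)^{1/3}$.
\end{proposition}

\begin{proof}
Let $h=w_\mathrm{ICLS}-\wor$. Since $\Theta$ is convex and contains $\wor$, first-order optimality gives $\|h\|_n^2\le P_n[\xi h]\le Z\|h\|$. Let $y'$ be a completion whose fit is $w_\mathrm{ICLS}$, and let $\Gamma$ be the variable of Lemma~\ref{lem:process} for $\varphi(t,y)=-|t|$. Then
\[
\|h\|^2=P[(y'-y)h]\le P|h(x)|\le\Gamma\|h\|+\|h\|_n\le\Gamma\|h\|+\sqrt{Z\|h\|}.
\]
One of the last two terms is at least $\|h\|^2/2$, so $\|h\|^2\le4\Gamma^2+(4Z)^{2/3}$. Lemma~\ref{lem:process}, \eqref{eq:moments} and Jensen's inequality finish the proof.
\end{proof}

\section{Discussion}

Theorems~\ref{th:main} and~\ref{th:lower} determine what the requirement of non-degradation costs in worst-case accuracy. The table lists the optimal order of the excess loss in the main cases.

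\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|ccc|}
\hline
 & $\delta\ge e^{-d}$ & $\delta=e^{-k}$, $d\le k\le n$ & $0\le\delta\le e^{-n}$\\
\hline
$B=1$ & $d/n$ & $d^{1/3}k^{2/3}/n$ & $(d/n)^{1/3}$\\
$B=\infty$ & $d/n$ & $k/n$ & $1$\\
\hline
\end{tabular}
\end{center}

\subsection{Surrogate Loss}

Like \eqref{eq:KL}, our results concern the quadratic loss, and they imply no ordering of error rates. The impossibility theorem of \citet{KL18} rules out a direct analogue with $\delta=0$ for decreasing losses such as the logistic loss. Lemma~\ref{lem:confidence} does not involve the loss, however. It bounds the label-dependent part of a loss difference for any loss of the form $\Phi(w^\top x)-y\,w^\top x$. We have not determined the optimal rates for such losses.

\subsection{Conservatism}

\citet{KL16} asked how additional assumptions could be used to shrink $\Theta$ while keeping the oracle inside with high probability. Random selection of the labeled objects is already enough. By Lemma~\ref{lem:confidence}, the set of $w\in\Theta$ with $\langle w,v\rangle\le U(v)$ for all $v$ contains $\wor$ with probability at least $1-\delta$, and a single one of these constraints suffices for the optimal rate.

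The table shows how much conservatism is unavoidable. A failure probability as small as $e^{-d}$ costs only a constant factor. Under the sure guarantee, no estimator converges uniformly over all datasets, so some quantity like $\sigma^2$ has to appear in Theorem~\ref{th:main}(c). These are worst-case statements. We have not optimized the constants or run experiments, and the test \eqref{eq:test} may rarely accept in small samples. Part (b) of the theorem holds with its explicit constant whatever the test decides.

\section{Conclusion}

Projecting an accurate pilot estimate onto the set of safe solutions preserves the non-degradation guarantee of Krijthe and Loog. It also comes within $d/(4n)$ of the best safe solution in expectation, and approaches the oracle at the best worst-case rate that the guarantee permits. Adding one confidence test gives the optimal rate for every permitted probability of degradation. The corresponding trade-off for other loss functions remains open.

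\end{document}
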